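\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\Ev}{\operatorname{Ev}}
\newcommand{\mB}{\mathrm m^{\mathrm B}}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\proofref}[1]{\noindent\textit{Proof: Appendix~\ref{#1}.}\medskip}
\newcommand{\role}[1]{\par\noindent\textit{Role in the argument.} #1\par}

\title{Bandit Multiclass PAC Learning:\\Additive Confidence for Every Class and the Optimal Rate}
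\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Must a learner with bandit feedback keep paying for confidence once per label? We show that in realizable PAC learning it never has to. Every class with $K$ labels and DS dimension $d$ has a deterministic learner using $O((Kd\ln K+\ln(1/\delta))/\eps)$ rounds. Earlier general bounds multiplied the confidence term by the number of labels. With a matching lower bound, this determines the minimax sample complexity for $d\ge3$, in all four parameters and up to universal constants:
\[
\Theta\left(\frac{Kd+K\min\{\ln(1/\delta),\,d\ln K\}+\ln(1/\delta)}{\eps}\right).
\]
In terms of the bandit DS dimension $B$, the same learner uses $O((B^2+\ln(1/\delta))/\eps)$ rounds. Thus the confidence direct sum of Zhang, Yang and Wang saturates for every class, and their affine multiplexer is a worst case at high confidence. We also identify the structure that allows confidence evidence to be shared. A family of classes has a uniform bound $O((f(\cH)+\ln(1/\delta))/\eps)$ if and only if a random-order form of the bandit Littlestone dimension, at some fixed scale, is $O(f(\cH))$ on that family.
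\end{abstract}

\section{Introduction}\label{sec:intro}
A bandit learner receives one bit per example, which says whether its prediction was right. Suppose it must reach error $\eps$ with failure probability $\delta$, and write $L=\ln(1/\delta)$. With full labels, confidence is a separate and small expense: a class of DS dimension $d$ needs $O((d+L)/\eps)$ examples \citep{Pab26}. With bandit feedback, the known general bounds charge at least $RL/\eps$, where $R$ is the largest number of labels realized at one instance.

\citet{HMMS26} introduced the bandit DS dimension $B$, and their work left open whether the additive rate $(B+L)/\eps$ is attainable. \citet{ZYW26} showed that it is not. Their affine multiplexer has $B=2n-1$ and sample complexity
\begin{equation}\label{eq:am}
\Theta\left(\frac{n\min\{n,L\}+L}{\eps}\right).
\end{equation}
Each of its $n$ groups has to be tested to high confidence separately, until linear algebra eliminates groups outright. Hence no additive bound can have a dimension term $o(B^2)$. They asked which structure of a class governs the reuse of confidence evidence.

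This leaves open whether an additive bound holds in general with \emph{any} dimension term. The saturation in \eqref{eq:am} comes from an adversarial mistake bound, and even thresholds have no such bound. A general class might therefore pay $RL/\eps$ for arbitrarily large $L$. We show that this never happens, find the worst-case saturation level, and characterize the additive bounds available to a given family.

\subsection{Main Results and How They Fit Together}
Write $\mB_\cH(\eps,\delta)$ for the optimal number of bandit rounds. The results proceed from saturation to optimality to structure.

\textit{First show that the direct sum always saturates.}
Let $G=\sum_{i\ge0}\DS_{2^i}(\cH)$ be the sum of the list DS dimensions at dyadic list sizes. Theorem~\ref{thm:main} gives, for every class,
\begin{equation}\label{eq:main}
\mB_\cH(\eps,\delta)=O\left(\frac{RG+L}{\eps}\right).
\end{equation}
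The coefficient of $L/\eps$ is a universal constant, as it is with full labels. The product $RG$ is $O(Kd\ln K)$, and it is also $O(B^2)$. The second form matches the obstruction \eqref{eq:am} with no logarithmic loss.

\textit{Next determine the optimal rate.}
Theorem~\ref{thm:rates} shows that the worst case over classes with $K$ labels and DS dimension at most $d$, where $d\ge3$, is
\begin{equation}\label{eq:minimax}
\Theta\left(\frac{Kd+K\min\{L,d\ln K\}+L}{\eps}\right).
\end{equation}
The familiar rate $K(d+L)/\eps$ of uniform exploration is therefore optimal up to $L\approx d\ln K$. Beyond that point it loses a factor that grows to order $K$.

\textit{Finally identify the responsible structure.}
Present $n$ instances in random order to a rule that guesses each label without feedback. The evasion dimension is the least $n$ at which some rule makes it exponentially unlikely that any hypothesis contradicts all the guesses. Theorem~\ref{thm:char} shows that this dimension can serve as the dimension term of an additive bound, and that every valid dimension term dominates it at a suitable scale.

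Two ideas drive the upper bounds. The first is that a rule which forces \emph{one} correct guess with exponential confidence can be turned into a full learner with additive confidence. The second is that a greedy rule, with no exploration, forces such a guess. If all its guesses were wrong, the instances would carry a configuration that we call a ladder. A ladder requires a constant fraction of \emph{all} the instances to be atypical. An analysis that follows one hypothesis at a time sees only the $1/R$ fraction of rounds that test it.

\subsection{Relation to Prior Work}
\citet{DSBS11} introduced the model and the reduction by uniform exploration. Combined with the optimal multiclass learner of \citet{Pab26}, that reduction uses $O(K(d+L)/\eps)$ rounds. The ListCascade algorithm of \citet{HMMS26}, as refined by \citet{ZYW26}, uses $O((B\log^2(2R)+R(1+L))/\eps)$ rounds. The query-feedback bound of \citet{HMS26} and the agnostic bound of \citet{Erez26} also multiply $L/\eps$ by at least the label width. To our knowledge, additive confidence was previously known only under extra structure, such as a bounded number of labels or a finite mistake bound \citep{Lit89,ZYW26}. Our bound does not replace ListCascade at small $L$, where $B$ can be far below $RG$.

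\textit{Sources of the tools.}
Our growth estimate iterates the polynomial spanning argument of \citet{HMMSsauer} across list sizes. The observation that a sequence of predictors can use a new label at a point only $R$ times is related to coverability arguments \citep{Xie23} and to the analysis of empirical risk minimization on smoothed data \citep{BRS24}. Triangular disagreement patterns also occur in the analysis of consistent online learners \citep{Assos23}. What we add is a large-deviation bound for such patterns whose exponent does not depend on $R$.

The conversion to a learner uses conservative updates \citep{Lit89}, lists formed from weak votes \citep{BDMM23}, and the optimal binary learner of \citet{Han16}. \citet{HMS26} also apply a binary learner to feedback bits. Our lower bound combines the groups and the all-negative record of \citet{ZYW26} with the linear classes and second-moment argument used for bandit mistake bounds by \citet{Long20} and \citet{Gen21}. Learning and refutation were related in a different, computational sense by \citet{Vad17}.

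\textit{Reading route.}
Section~\ref{sec:model} fixes notation. Sections~\ref{sec:convert} and~\ref{sec:ladder} establish \eqref{eq:main}. Section~\ref{sec:lower} gives the matching rates, and Section~\ref{sec:char} gives the characterization. The appendices contain all proofs in that order. Appendix~\ref{app:index} indexes them and states the results we import.

\section{Protocol, Parameters, and Guessing Rules}\label{sec:model}
Fix a finite label set $\cY$ and a class $\cH\subseteq\cY^\cX$. An unknown distribution $\cD$ and target $h^\star\in\cH$ are chosen in advance. Round $t$ presents an independent $x_t\sim\cD$. The learner predicts $\hat y_t$ and sees only $b_t=\ind{\hat y_t=h^\star(x_t)}$. We call the response positive if $b_t=1$ and negative otherwise. At the end the learner outputs any function $\hat h:\cX\to\cY$. Its risk is $\cD(\hat h\ne h^\star)$, and its accuracy is one minus its risk.

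The number $\mB_\cH(\eps,\delta)$ is the least number of rounds with which some randomized learner has risk at most $\eps$ with probability at least $1-\delta$, for all $(\cD,h^\star)$. The \emph{standard range} is $0<\eps\le1/16$ and $0<\delta\le1/4$. As in \citet{ZYW26}, computation is unrestricted, and all rules, selections and events are assumed measurable.

\begin{definition}[Witness dimensions]
Two vectors are $i$-neighbors if they differ exactly in coordinate $i$. For $S\in\cX^t$, a \emph{witness} with multiplicities $N_1,\dots,N_t$ is a nonempty set $V\subseteq\cH|_S$ in which every vector has at least $N_i$ distinct $i$-neighbors, for each $i$. Its value is $\sum_iN_i$.

The dimension $\DS_k$ is the supremum of $t$ over witnesses with all $N_i=k$, and $\DS_1$ is the DS dimension. The bandit DS dimension $B$ is the supremum of values over witnesses with all $N_i\ge1$. The anchored dimension $A$ is the supremum of values over witnesses with $t\ge2$ and some $N_i=0$. Empty suprema are zero. Finally,
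\[
R=\max_x|\{h(x):h\in\cH\}|,\qquad G=\sum_{i\ge0}\DS_{2^i}.
\]
\end{definition}

We assume throughout that $R\ge2$ and $B<\infty$. Otherwise the class is a singleton or is not learnable. In particular $G\ge1$. Constants are universal, except that $O_\eta$ also hides a factor polynomial in $1/\eta$.

\begin{definition}[Guessing and hitting rules]
A \emph{guessing rule} of length $n$ reads $x_1,\dots,x_n$ in order. After reading $x_t$, it names a label $y_t$ that depends only on $x_1,\dots,x_t$ and an independent random seed. It receives no feedback. A hypothesis $h$ \emph{evades} the rule if $h(x_t)\ne y_t$ for every $t\le n$.

For $0<\eta\le1$, the rule is an \emph{$(n,\eta)$-hitting rule} if, for every $\cD$ and every fixed $h\in\cH$, the probability that $h$ evades it on i.i.d.\ instances from $\cD$ is at most $e^{-\eta n}$.
\end{definition}

Guessing uniformly among the realized labels gives $\eta=1/R$. Our aim is a constant $\eta$.

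\section{When One Positive Response Is Enough}\label{sec:convert}
A hitting rule promises one correct guess among $n$. This seems much weaker than learning, but the exponential confidence makes up the difference.

\textit{Forget the positive rounds.}
Run the rule as a predictor, and remove a round from its input whenever the response is positive. Restart the rule after every $n$ negatives. If few responses are positive, the negative rounds form one of few possible subsequences, and the target evades the rule along that subsequence. A union bound shows that a fixed fraction of the responses must be positive. This yields a predictor whose accuracy is bounded below in terms of $\eta$ alone.

\textit{Locate the errors and repair them.}
Playing a fixed predictor reveals exactly where it errs, so its error region can be learned as a binary concept with full information. Rerun the weak learner on the instances that fall in the learned region. Each repair reduces the risk by a fixed factor, and the costs form a geometric series.

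\begin{theorem}[Hitting implies learning]\label{thm:convert}
If $\cH$ has an $(n,\eta)$-hitting rule, then for all $\eps,\delta\in(0,1)$,
\[
\mB_\cH(\eps,\delta)=O_\eta\left(\frac{n+G+L}{\eps}\right).
\]
The learner is deterministic if the rule is.
\end{theorem}
\proofref{app:convert}

\section{A Confidence Cost That Always Saturates}\label{sec:ladder}
\subsection{Guess Greedily in Blocks}
Split the rounds into $J=8R$ blocks of length $n$, and let $x_{j,i}$ be instance $i$ of block $j$. Before block $j$, choose any $h_j\in\cH$ that has evaded all earlier guesses. Guess according to $h_j$ throughout the block. If no such hypothesis exists, guess arbitrarily. We call this the \emph{greedy rule}.

If some hypothesis evades the whole rule, then all of $h_1,\dots,h_J$ exist and satisfy
\begin{equation}\label{eq:ladder}
h_s(x_{j,i})\ne h_j(x_{j,i})\qquad\text{for all }1\le j<s\le J,\ 1\le i\le n.
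\end{equation}
Any sequence in $\cH$ satisfying \eqref{eq:ladder} is called a \emph{ladder} for the array $(x_{j,i})$. Whether a ladder exists depends on the array alone, so the adaptivity of the rule has disappeared.

\begin{theorem}[Ladders are exponentially rare]\label{thm:ladder}
There is a universal constant $C$ such that, for $J=8R$, $n\ge CG$ and every $\cD$, an i.i.d.\ $J\times n$ array has a ladder with probability at most $e^{-Jn/8}$.
\end{theorem}
\proofref{app:ladder}

To see the mechanism, replace each $h_j$ by a nearby member $g_j$ of a cover. At any point, all but $R$ of the $g_j$ share their label with a later $g_s$. A ladder must break this agreement, so $h_j$ or $h_s$ departs from its approximation at that point. We always take $s$ to be the \emph{next} index with the same label. Each $s$ is then responsible for at most two blocks at any point, rather than for all earlier blocks. Consequently a cover of constant radius suffices. This is what avoids a logarithmic loss in the bound $B^2$.

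\subsection{The All-Class Guarantee}
\begin{theorem}[Additive confidence]\label{thm:main}
For every class and all $\eps,\delta\in(0,1)$, a deterministic learner attains
\[
\mB_\cH(\eps,\delta)=O\left(\frac{RG+L}{\eps}\right).
\]
In particular, $\mB_\cH(\eps,\delta)=O((B^2+L)/\eps)$ and $\mB_\cH(\eps,\delta)=O((R\,\DS_1\ln R+L)/\eps)$. The last bound also holds with the Natarajan dimension in place of $\DS_1$.
\end{theorem}
\proofref{app:main}

\section{When the Bound Is Attained}\label{sec:lower}
We extend the affine multiplexer to arbitrary finite fields. For a prime power $q$ and integers $k,d\ge1$, take the domain $\{a\}\cup\F_q^d$ and the labels $[k]\times\F_q$. The class $\cH_{k,q,d}$ consists of
\[
h_{g,\theta}(a)=(1,0),\qquad h_{g,\theta}(x)=(g,\langle\theta,x\rangle)\quad(x\in\F_q^d),
\]
for $g\in[k]$ and $\theta\in\F_q^d$. A negative response concerns only the group that was named. It removes about a $1/q$ fraction of that group's survivors, even though the learner chooses its label after seeing the instance.

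\begin{proposition}[Multiplexers over a finite field]\label{prop:lower}
The class $\cH_{k,q,d}$ has $R=kq$, $\DS_1\le d$, $A\ge kq-1$ and $B\le\max\{kq-1,d(q-1)\}$. In the standard range,
\[
\mB_{\cH_{k,q,d}}(\eps,\delta)\ge\frac{kq}{24\eps}\left(\min\left\{L,\ \frac12\ln\frac{q^{d-2}}{k}\right\}-\ln2\right).
\]
\end{proposition}
\proofref{app:lower}

\begin{theorem}[Optimal worst-case rates]\label{thm:rates}
Let $K\ge2$, $d\ge1$ and $b\ge1$ be integers, and let $(\eps,\delta)$ be in the standard range.
\begin{enumerate}[label=(\alph*)]
\item If $d\ge3$, then
\[
\sup_{|\cY|\le K,\ \DS_1\le d}\mB_\cH(\eps,\delta)=\Theta\left(\frac{Kd+K\min\{L,d\ln K\}+L}{\eps}\right).
\]
\item If $L\ge\ln^2(b+1)$, then
\[
\sup_{B\le b}\mB_\cH(\eps,\delta)=\Theta\left(\frac{b\min\{L,b\}+L}{\eps}\right).
\]
\item If $d\ge4+2\log_2K$, $\max\{d,K-1\}\le b\le d(K-1)$ and $L\ge d\ln(2b/d)$, then
\[
\sup_{|\cY|\le K,\ \DS_1\le d,\ B\le b}\mB_\cH(\eps,\delta)=\Theta\left(\frac{Kd\ln(2b/d)+L}{\eps}\right).
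\]
\end{enumerate}
\end{theorem}
\proofref{app:rates}

Part (b) says that, once $L\ge\ln^2(b+1)$, the profile \eqref{eq:am} is the largest that any class of comparable bandit DS dimension can have. Part (c) connects the two extremes. It shows why a logarithm is present in (a) and absent in (b).

\section{The Structure That Lets Evidence Be Shared}\label{sec:char}
Theorem~\ref{thm:main} is sharp in the worst case, but particular classes saturate earlier. The rare-label class of \citet{ZYW26} has rate $\Theta((B+L)/\eps)$, although its triple $(A,B,R)$ equals that of the multiplexer. The following parameter tells such classes apart.

\subsection{A Random-Order Dimension}
\begin{definition}[Evasion dimension]
For $0<\eta\le1$, let $\Ev_\eta(\cH)$ be the least $n\ge1$ for which some guessing rule of length $n$ has the following property. Whenever a sequence $S\in\cX^n$ is presented in uniformly random order, the probability that some $h\in\cH$ evades the rule is at most $e^{-\eta n}$. If there is no such $n$, set $\Ev_\eta(\cH)=\infty$.
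\end{definition}

The definition involves no target, feedback, instance distribution or accuracy. With an adversarial order and evasion forbidden altogether, it would give one plus the bandit Littlestone dimension of \citet{DSBS11}. That dimension is infinite for many learnable classes.

\begin{theorem}[Characterization of additive bounds]\label{thm:char}
The following hold for every class.
\begin{enumerate}[label=(\roman*)]
\item For $0<\eta\le1$ and all $\eps,\delta\in(0,1)$, we have $B<\Ev_\eta(\cH)$ and
\[
\mB_\cH(\eps,\delta)=O_\eta\left(\frac{\Ev_\eta(\cH)+L}{\eps}\right).
\]
\item If $c,f\ge1$ and $\mB_\cH(1/16,\delta)\le c(f+L)$ for all $\delta\le1/4$, then
\[
\Ev_\eta(\cH)=O\bigl(c^3\ln(2c)\,f\bigr)\qquad\text{for }\eta=1/(148c^2).
\]
\end{enumerate}
Consequently, let $f\ge1$ be any function on a family of classes. The bound $\mB_\cH(\eps,\delta)=O((f(\cH)+L)/\eps)$ holds uniformly over the family and the standard range if and only if $\Ev_\eta(\cH)=O(f(\cH))$ holds uniformly over the family for some fixed $\eta>0$.
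\end{theorem}
\proofref{app:char}

In particular, the rate $(B+L)/\eps$ is attainable on exactly those families where $\Ev_\eta=O(B)$ at a fixed scale. Theorems~\ref{thm:main} and~\ref{thm:char} also give a universal $\eta_0>0$ with
\[
B<\Ev_{\eta_0}(\cH)=O(RG)=O(B^2)
\]
for every class. For binary classes, $\Ev_{\eta_0}$ is the VC dimension up to constants.

\subsection{Why the Guesses Must Be Sequential}
One might try a static definition. Let $\Ev^{\mathrm{pool}}(\cH)$ be the least $n$ such that every $S\in\cX^n$ has a vector of guesses, chosen with all of $S$ in view, that no hypothesis evades. This quantity can be too small by nearly the full quadratic gap.

\begin{proposition}[Lookahead separation]\label{prop:pool}
Fix an integer $s\ge4$. For all sufficiently large $k$ there is a finite class with
\[
B<\Ev^{\mathrm{pool}}(\cH)\le\lceil k\ln k\rceil+sk,
\qquad
\Ev_\eta(\cH)>\tfrac12k^{2-3/s}\quad\text{for all }\eta\in[1/k,1].
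\]
\end{proposition}
\proofref{app:pool}

By Theorem~\ref{thm:char}, no fixed power of $\Ev^{\mathrm{pool}}$ below two gives a universal additive bound. In this example the sample contains enough evidence to eliminate every group, but the learner cannot tell in time which group each instance should be used against.

\section{Conclusion}
In realizable PAC learning, bandit feedback raises the cost of confidence only over a bounded range. After $O(RG/\eps)$ rounds, each further $O(1/\eps)$ rounds halve the failure probability, as they do with full labels. This fixes the minimax rate, shows that the affine multiplexer is extremal at high confidence, and leads to a characterization of additive bounds by the evasion dimension.

Some questions remain outside these results. Theorem~\ref{thm:char} does not determine the profile of an individual class before saturation. We do not claim the lower bound in \eqref{eq:minimax} for $d\in\{1,2\}$. Theorem~\ref{thm:rates}(b) does not address the logarithmic factors at constant confidence.

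\appendix
\section{Proof Index and Imported Results}\label{app:index}
\begin{center}
\begin{tabular}{lll}
\toprule
Result & Content & Proof\\
\midrule
Theorem~\ref{thm:convert} & From a hitting rule to a learner & \ref{app:convert}\\
Theorem~\ref{thm:ladder} & Probability of a ladder & \ref{app:ladder}\\
Theorem~\ref{thm:main} & Additive confidence for every class & \ref{app:main}\\
Proposition~\ref{prop:lower} & Lower bound over a finite field & \ref{app:lower}\\
Theorem~\ref{thm:rates} & Optimal worst-case rates & \ref{app:rates}\\
Theorem~\ref{thm:char} & Characterization of additive bounds & \ref{app:char}\\
Proposition~\ref{prop:pool} & Lookahead separation & \ref{app:pool}\\
\bottomrule
\end{tabular}
\end{center}
We use symmetrization, the inequalities of Chernoff, Hoeffding and McDiarmid, and the following results.
\begin{enumerate}[label=(I\arabic*)]
\item\label{i:base} \emph{Baseline} \citep{ZYW26}. Every class has $B\le A+R-1$. In the standard range,
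\[
\mB_\cH(\eps,\delta)\ge\frac1{96}\left(R-1+\frac{A+\ind{A>0}L}{\eps}\right).
\]
\item\label{i:cascade} \emph{Cascade and multiplexer} \citep{ZYW26}. Every class has $\mB_\cH(\eps,\delta)=O((B\log^2(2R)+R(1+L))/\eps)$. For each $n\ge16$ divisible by four, some class with $B=2n-1$ has the rate \eqref{eq:am} in the standard range.
\item\label{i:pac} \emph{Full-information learning.} A binary class of VC dimension $v$ has a deterministic learner using $O((v+1+L)/\eps)$ realizable examples \citep{Han16}. A multiclass class of DS dimension $d$ has a learner using $O((d+1+L)/\eps)$ realizable examples \citep{Pab26}.
\item\label{i:rad} \emph{Chaining} \citep[Section~8.3]{Ver18}. There is a universal $C_0$ with the following property. If a set family $\mathcal F$ has VC dimension at most $v$, where $v\ge1$, and $z_1,\dots,z_N$ are fixed points, then independent uniform signs satisfy
\[
\E\sup_{F\in\mathcal F}\Bigl|\sum_{i\le N}\xi_i\ind{z_i\in F}\Bigr|\le C_0\sqrt{vN}.
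\]
\item\label{i:nat} \emph{Natarajan growth} \citep{HL95}. A class with $R$ labels and Natarajan dimension $d_N$ has at most $\sum_{i\le d_N}\binom ti\binom R2^i$ restrictions to $t$ points.
\end{enumerate}

\section{Combinatorial Foundations}\label{app:growth}
The definitions give $R-1\le B$, $\DS_k\le\min\{\DS_1,B/k\}$, and $\DS_k=0$ for $k\ge R$. Summing over dyadic $k$ yields
\begin{equation}\label{eq:G}
G\le2B,\qquad G\le\DS_1\lceil\log_2R\rceil,\qquad G\le d\log_2(8b/d),
\end{equation}
where the last bound assumes $\DS_1\le d\le b$ and $B\le b$. For that bound, at most $1+\log_2(b/d)$ indices satisfy $2^i\le b/d$. Each contributes at most $d$, and the remaining indices contribute at most $2d$ in total.

\begin{lemma}[Growth]\label{lem:growth}
For every $S\in\cX^t$ and $0<z\le1$, we have $|\cH|_S|\le(4/z)^Ge^{zt}$.
\end{lemma}
\role{The upper bounds depend on $G$ only through this inequality. The reduction at a single list size follows \citet{HMMSsauer}. We apply it at all dyadic sizes.}
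\begin{proof}
Identify the labels with distinct reals and put $W=\cH|_S$. The monomials $w^\alpha$, for $\alpha\in\mathbb N_0^t$, span the real functions on $W$. Let $n_k(\alpha)=|\{i:\alpha_i\ge k\}|$ and $r=\lceil\log_2R\rceil$. Call $\alpha$ \emph{reduced} if $n_k(\alpha)\le\DS_k$ for $k=1,2,4,\dots,2^r$.

\textit{Reduced monomials span.}
Suppose $n_k(\alpha)>\DS_k$ for one such $k$, and let $I=\{i:\alpha_i\ge k\}$. The projection $W_I$ contains no witness with all multiplicities $k$. By removing one vector at a time, we can therefore list it as $v^1,v^2,\dots$ so that each $v^a$ has a coordinate $i_a\in I$ with fewer than $k$ later $i_a$-neighbors.

Choose a polynomial $Q_a$ in the coordinates $I\setminus\{i_a\}$ which, on the label grid, is the indicator of agreement with $v^a$ in those coordinates. Put
\[
P_a(w)=Q_a(w)\prod_u(w_{i_a}-u_{i_a}),
\]
where $u$ ranges over the later $i_a$-neighbors of $v^a$. Then $P_a(v^a)\ne0$, and $P_a$ vanishes on every later vector. By triangularity, the $P_a$ span the functions on $W_I$. Each $P_a$ has degree less than $k$ in $w_{i_a}$.

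Expand $\prod_{i\in I}w_i^{\alpha_i}$ in these polynomials. This writes $w^\alpha$ on $W$ as a combination of monomials $w^\beta$ that have $\beta_i=\alpha_i$ outside $I$ and $\beta_i<k$ for some $i\in I$. Hence $n_k(\beta)<n_k(\alpha)$. For $k'<k$ we have $n_{k'}(\beta)\le n_{k'}(\alpha)$, because $n_{k'}(\alpha)$ already counts all of $I$. The vector $(n_1,n_2,n_4,\dots,n_{2^r})$ thus decreases lexicographically. It takes finitely many values, so repeated substitution ends with reduced monomials.

\textit{Count them.}
Let $\lambda(a)=|\{j\ge0:2^j\le a\}|$ be the number of binary digits of $a$. A reduced $\alpha$ has $n_{2^r}(\alpha)=0$, and so $\sum_i\lambda(\alpha_i)=\sum_jn_{2^j}(\alpha)\le G$. Also
\[
\sum_{a\ge0}(z/4)^{\lambda(a)}=1+\sum_{j\ge1}2^{j-1}(z/4)^j\le1+z.
\]
Summing $\prod_i(z/4)^{\lambda(\alpha_i)}$ over reduced $\alpha$ shows that there are at most $(4/z)^G(1+z)^t$ of them. They span a space of dimension $|W|$.
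\end{proof}

\begin{lemma}[Disagreement sets and covers]\label{lem:cover}
For every $f:\cX\to\cY$, the sets $\{x:h(x)\ne f(x)\}$ with $h\in\cH$ form a family of VC dimension at most $7G$. For every $\cD$ there is a set $\mathcal N\subseteq\cH$ of size at most $e^{12G}$ such that each $h\in\cH$ has some $g\in\mathcal N$ with $\cD(h\ne g)\le1/16$.
\end{lemma}
\role{The first claim lets us learn error regions. Both claims enter the ladder bound.}
\begin{proof}
If $v$ points are shattered, Lemma~\ref{lem:growth} with $z=1/4$ gives $2^v\le16^Ge^{v/4}$. Hence $v\le7G$.

Suppose $P\ge2$ hypotheses disagree pairwise with probability greater than $1/16$. Draw $t=\lceil32\ln P\rceil$ points from $\cD$. Since $\binom P2e^{-t/16}<1$, some draw separates all pairs. Lemma~\ref{lem:growth} with $z=1/64$ gives
\[
\ln P\le G\ln256+\frac{32\ln P+1}{64},
\]
so $\ln P\le12G$. Take $\mathcal N$ to be a maximal separated set.
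\end{proof}

\section{Proof of the Conversion}\label{app:convert}
\begin{lemma}[A weak learner]\label{lem:weak}
Suppose $\cH$ has an $(n,\eta)$-hitting rule. There is $\kappa=\kappa(\eta)\in(0,1)$, with $1/\kappa=O_\eta(1)$, such that the following holds for every $u\ge1$. Some learner uses $M(u)=O_\eta(n+u)$ rounds and, for all $(\cD,h^\star)$, has accuracy at least $\kappa$ with probability at least $1-e^{-u}$. It is deterministic if the rule is.
\end{lemma}
\role{This turns one forced positive response into fixed accuracy. Theorem~\ref{thm:convert} applies it to conditional distributions.}
\begin{proof}
Put $\beta=\eta^2/64$ and $T=\lceil\max\{4n,2(u+2)/\beta\}\rceil$. Draw a sequence of independent seeds for the rule, and keep a buffer of instances that starts empty. In round $t\le T$, let $f_t(x)$ be the rule's guess, under the current seed, after reading the buffer followed by $x$. Predict $f_t(x_t)$. Append $x_t$ to the buffer only if the response is negative. When the buffer reaches length $n$, empty it and move to the next seed.

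\textit{Many responses are positive.}
Fix $Z\subseteq[T]$ with $|Z|\ge(1-\beta)T$, and cut $(x_t)_{t\in Z}$ into $\lfloor|Z|/n\rfloor$ consecutive pieces of length $n$ and a remainder. If $Z$ is the set of negative rounds, then for each $j$ the target evades the rule with seed $j$ on piece $j$. For fixed $Z$, these evasion events are independent, and each has probability at most $e^{-\eta n}$. Since $n\lfloor|Z|/n\rfloor\ge|Z|-n\ge T/2$, the set of negative rounds equals $Z$ with probability at most $e^{-\eta T/2}$.

There are at most $(e/\beta)^{\beta T}\le e^{2\sqrt\beta T}=e^{\eta T/4}$ choices of $Z$. Therefore
\[
\Pr\Bigl[\sum_tb_t\le\beta T\Bigr]\le e^{-\eta T/4}\le e^{-\beta T/2}.
\]

\textit{The predictors are accurate on average.}
Let $a_t=\cD(f_t=h^\star)$. Given the seeds and the earlier rounds, $e^{b_t}$ has mean $1+(e-1)a_t\le e^{2a_t}$. Thus $\E\exp(\sum_t(b_t-2a_t))\le1$. By Markov's inequality, the event that $\sum_tb_t>\beta T$ and $\sum_ta_t<\beta T/4$ has probability at most $e^{-\beta T/2}$. Hence $T^{-1}\sum_ta_t\ge\beta/4$ except with probability $2e^{-u-2}$. Assume this inequality holds.

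\textit{Extract one predictor.}
Let $p(y\mid x)=T^{-1}|\{t:f_t(x)=y\}|$. The variable $p(h^\star(x)\mid x)$ lies in $[0,1]$ and has mean at least $\beta/4$. It is therefore at least $\beta/8$ on a set of mass at least $\beta/8$.

At each $x$, at most $s=\lceil8/\beta\rceil$ labels have $p(y\mid x)\ge\beta/8$. List them as $g_1(x),\dots,g_s(x)$, padding arbitrarily. Some $g_i$ has accuracy at least $s^{-2}$. Play each $g_i$ for $\lceil8s^4(u+2+\ln(2s))\rceil$ fresh rounds, and output the one with the most positive responses. By Hoeffding's inequality, all $s$ accuracies are estimated within $1/(4s^2)$ except with probability $e^{-u-2}$. The output then has accuracy at least $\kappa=1/(2s^2)$. The total failure probability is at most $3e^{-u-2}\le e^{-u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Take $\kappa$ and $M(\cdot)$ from Lemma~\ref{lem:weak}. Let $\eps_i=(1-\kappa/4)^i$, and let $I$ be the least integer with $\eps_I\le\eps$. For $0\le i<I$, put $u_i=L+1+I-i$. Start with any predictor $f_0$. Stage $i$ builds $f_{i+1}$ from $f_i$ on fresh rounds, and the output is $f_I$.

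\textit{Locate the errors.}
Let $F=\{x:f_i(x)\ne h^\star(x)\}$. Playing $f_i$ gives i.i.d.\ examples labeled by membership in $F$. By Lemma~\ref{lem:cover}, $F$ lies in a known family of VC dimension at most $7G$. By \ref{i:pac}, $O((G+u_i)/(\kappa\eps_i))$ rounds produce a set $U$ such that, except with probability $e^{-u_i}$,
\begin{equation}\label{eq:locate}
\cD(U\triangle F)\le\kappa\eps_i/4.
\end{equation}

\textit{Repair them.}
Reserve $\lceil16(M(u_i)+u_i)/\eps_i\rceil$ more rounds. Give the first $M(u_i)$ instances that lie in $U$ to the weak learner, and predict arbitrarily on the others. Let $g$ be its output. If too few instances lie in $U$, let $g$ be any fixed function. Set $f_{i+1}=g$ on $U$ and $f_{i+1}=f_i$ elsewhere.

\textit{One stage reduces the risk.}
Condition on a history in which $\cD(F)\le\eps_i$ and \eqref{eq:locate} holds. If $\cD(U)<\eps_i/2$, then for any $g$ the new risk is at most
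\[
\cD(U)+\cD(F\setminus U)\le\eps_i/2+\kappa\eps_i/4\le\eps_{i+1}.
\]
Suppose instead that $\cD(U)\ge\eps_i/2$. The number of reserved instances in $U$ is binomial with mean at least $8(M(u_i)+u_i)$. It falls below $M(u_i)$ with probability at most $e^{-u_i}$. In an infinite continuation of the stream, the instances in $U$ are i.i.d.\ from $\cD(\cdot\mid U)$, and the weak learner fails on them with probability at most $e^{-u_i}$. Outside these two events, the new risk is at most
\[
\cD(F\setminus U)+(1-\kappa)\cD(U)=\cD(F\cup U)-\kappa\cD(U)
\le\eps_i+\frac{\kappa\eps_i}4-\frac{\kappa\eps_i}2=\eps_{i+1}.
\]

\textit{Sum over the stages.}
Since $\eps_0=1$, induction shows that the final risk exceeds $\eps$ with probability at most $3\sum_ie^{-u_i}\le3\delta/(e(e-1))\le\delta$. Stage $i$ uses $O_\eta((n+G+u_i)/\eps_i)$ rounds. Because $\eps_{I-1}>\eps$, we have $1/\eps_{I-j}\le(1-\kappa/4)^{j-1}/\eps$. The total is at most
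\[
O_\eta\left(\frac1\eps\sum_{j\ge1}(1-\kappa/4)^{j-1}(n+G+L+1+j)\right)
=O_\eta\left(\frac{n+G+L}{\eps}\right).
\]
The seeds of the rule are the learner's only internal randomness.
\end{proof}

\section{Proofs of Saturation}
\subsection{The Ladder Bound}\label{app:ladder}
\role{This supplies a hitting rule whose exponent is a universal constant. It uses Lemma~\ref{lem:cover} and \ref{i:rad}.}
\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
Take the cover $\mathcal N$ of Lemma~\ref{lem:cover}, and fix $(g_1,\dots,g_J)\in\mathcal N^J$ before drawing the array. We first bound the probability of a ladder with $\cD(h_s\ne g_s)\le1/16$ for every $s$.

\textit{Assign each entry to its next agreement.}
For $j\in[J]$ and $x\in\cX$, let $\sigma_j(x)$ be the least $s>j$ with $g_s(x)=g_j(x)$. Put $\sigma_j(x)=0$ if there is none. At a fixed $x$, each realized label has at most one last occurrence, and each index has at most one immediate predecessor with the same label. Thus
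\begin{equation}\label{eq:next}
|\{j:\sigma_j(x)=0\}|\le R,\qquad|\{j:\sigma_j(x)=s\}|\le1\quad(s\in[J]).
\end{equation}
For $s\in[J]$, set $U_{s,s}=\cX$ and $U_{s,j}=\{x:\sigma_j(x)=s\}$ for $j\ne s$. By \eqref{eq:next}, every point lies in at most two of $U_{s,1},\dots,U_{s,J}$. Let
\[
\mathcal F_s=\bigl\{\{x:h(x)\ne g_s(x)\}:\ h\in\cH,\ \cD(h\ne g_s)\le1/16\bigr\},
\]
and define
\[
Z_0=\sum_{j,i}\ind{\sigma_j(x_{j,i})=0},\qquad
Z_s=\sup_{F\in\mathcal F_s}\sum_{j,i}\ind{x_{j,i}\in U_{s,j}\cap F},\qquad
Z=\sum_{s=0}^JZ_s.
\]

\textit{A ladder forces $Z\ge Jn$.}
Suppose $h_1,\dots,h_J$ is a ladder of the stated kind, and use the set $\{h_s\ne g_s\}$ in the supremum defining $Z_s$. Consider an entry $x=x_{j,i}$. If $\sigma_j(x)=0$, then $Z_0$ counts it. Otherwise let $s=\sigma_j(x)$. We have $g_s(x)=g_j(x)$, while \eqref{eq:ladder} gives $h_s(x)\ne h_j(x)$. So either $h_j(x)\ne g_j(x)$ and $Z_j$ counts the entry, or $h_s(x)\ne g_s(x)$ and $Z_s$ counts it. Every entry is counted at least once.

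\textit{The mean of $Z$ is small.}
By \eqref{eq:next}, $\E Z_0\le Rn=Jn/8$. For $s\ge1$ and a fixed $F\in\mathcal F_s$, the sum in $Z_s$ has mean
\[
n\sum_j\cD(U_{s,j}\cap F)\le2n\cD(F)\le n/8.
\]
Symmetrization, which requires only that the entries be independent, gives
\[
\E Z_s\le\frac n8+2\,\E\sup_{F\in\mathcal F_s}\Bigl|\sum_{(j,i):\,x_{j,i}\in U_{s,j}}\xi_{j,i}\ind{x_{j,i}\in F}\Bigr|.
\]
The last sum has at most $2n$ terms in expectation, and $\mathcal F_s$ has VC dimension at most $7G$. Apply \ref{i:rad} conditionally on the array, followed by Jensen's inequality. This yields
\[
\E Z_s\le n/8+2C_0\sqrt{14Gn}\le n/4
\]
when $n\ge CG$ and $C$ is large enough. Hence $\E Z\le3Jn/8$.

\textit{Concentration involves the whole array.}
Replace one entry $x_{j,i}$ by $x'$. Only $Z_j$ and $Z_{\sigma_j(x')}$ can increase, each by at most one. By symmetry between the old and new entries, $Z$ changes by at most two. McDiarmid's inequality gives
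\[
\Pr[Z\ge Jn]\le\exp\left(-\frac{2(5Jn/8)^2}{4Jn}\right)=e^{-25Jn/128}.
\]

\textit{Sum over the approximations.}
Every ladder is approximated by some member of $\mathcal N^J$. If $C\ge171$, then $|\mathcal N|^J\le e^{12GJ}\le e^{9Jn/128}$. A union bound gives probability at most $e^{-Jn/8}$.
\end{proof}

\subsection{The Additive Bound}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the greedy rule with $J=8R$ and $n=\lceil CG\rceil$. If a hypothesis evades it, that hypothesis is an available choice before every block, so all the $h_j$ exist. Each $h_s$ contradicts the guesses of the earlier blocks, which is \eqref{eq:ladder}. By Theorem~\ref{thm:ladder}, the greedy rule is a deterministic $(Jn,1/8)$-hitting rule. Theorem~\ref{thm:convert} gives the main bound. The two special cases follow from \eqref{eq:G} and $R\le B+1$.

For the Natarajan dimension $d_N\ge1$, relabel at each point so that only $R$ labels are used. For $0<z\le1$, \ref{i:nat} bounds the number of restrictions to $t$ points by
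\[
R^{2d_N}z^{-d_N}(1+z)^t\le(4/z)^{d_N\log_2R}e^{zt}.
\]
This is the inequality of Lemma~\ref{lem:growth} with $d_N\log_2R\ge1$ in place of $G$. The same proofs therefore apply with that value.
\end{proof}

\section{Proofs of the Matching Rates}
\subsection{Survivors in the Multiplexer}\label{app:lower}
\role{A second-moment estimate controls all groups and labels before the learner chooses among them.}
\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textit{Compute the parameters.}
A nonzero vector realizes all $kq$ labels, so $R=kq$. Appending $a$ with multiplicity zero gives $A\ge kq-1$. A witness on one coordinate has value at most $kq-1$.

Consider a witness on at least two coordinates, all of positive multiplicity. None of its points is $a$. A vector and its $i$-neighbor agree at another coordinate, so they come from the same group. Hence $N_i\le q-1$. The difference of their parameters is orthogonal to all points of the witness except the $i$th. Since this holds for every $i$, the points are linearly independent, and there are at most $d$ of them. This proves the bounds on $\DS_1$ and $B$.

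\textit{Follow the negative record.}
Give $a$ mass $1-8\eps$, and spread mass $8\eps$ uniformly over $\F_q^d$. Call a round informative if its instance is not $a$. Choose the target uniformly from the $M=kq^d$ hypotheses. Two distinct hypotheses disagree on mass at least $8\eps(1-1/q)>2\eps$. Any output therefore has risk at most $\eps$ for at most one target.

Fix the seed of an $(\eps,\delta)$-learner using $m$ rounds, and define its behavior arbitrarily on unrealizable histories. Run it with true responses at $a$ and negative responses on all informative rounds. Let $W_g$ be the current set of $\theta$ for which $h_{g,\theta}$ is consistent with this record. By induction over rounds, each surviving target would produce exactly this record, and hence the same output. The average failure probability for this seed is thus at least
\begin{equation}\label{eq:fail}
\frac1M\Bigl(\E\sum_g|W_g^{\mathrm{final}}|-1\Bigr).
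\end{equation}

\textit{Bound the loss in one round.}
Before an informative round, put $N_{g,y}(x)=|\{\theta\in W_g:\langle\theta,x\rangle=y\}|$. Distinct parameters agree at a uniform $x$ with probability $1/q$. Therefore
\[
\E_x\sum_y\Bigl(N_{g,y}(x)-\frac{|W_g|}q\Bigr)^2
=|W_g|+\frac{|W_g|(|W_g|-1)}q-\frac{|W_g|^2}q\le|W_g|.
\]
Let $\Delta_t=\max_{g,y}(N_{g,y}(x_t)-|W_g|/q)\ge0$ on informative rounds, and let $\Delta_t=0$ otherwise. Given the past and that round $t$ is informative, $\E\Delta_t^2\le\sum_g|W_g|\le M$. Hence $\E\Delta_t\le8\eps\sqrt M$. An informative query naming group $g$ leaves at least $(1-1/q)|W_g|-\Delta_t$ survivors in that group, and changes no other group.

\textit{Sum the losses.}
Let $c_g$ count the informative queries naming $g$, and define $\ell$ by $8\eps m=R\ell$. Then $\E\sum_gc_g=kq\ell$. Iterating the one-round bound and applying Jensen's inequality gives
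\[
\E\sum_g|W_g^{\mathrm{final}}|
\ge q^d\,\E\sum_g(1-1/q)^{c_g}-\sum_t\E\Delta_t
\ge M(1-1/q)^{q\ell}-R\ell\sqrt M.
\]
Put $\Lambda=\frac12\ln(q^{d-2}/k)$, so that $e^{-\Lambda}=R/\sqrt M\ge1/M$. Use $(1-1/q)^q\ge e^{-2}$ in \eqref{eq:fail} and average over seeds. We obtain
\[
e^{-L}\ge e^{-2\ell}-(\ell+1)e^{-\Lambda}.
\]
Since $1\le\ell+1\le e^\ell$, this implies $e^{-3\ell}\le2e^{-\min\{L,\Lambda\}}$. Thus $\ell\ge(\min\{L,\Lambda\}-\ln2)/3$, and $m=R\ell/(8\eps)$ gives the claim.
\end{proof}

\subsection{Combining the Bounds}\label{app:rates}
\begin{proof}[Proof of Theorem~\ref{thm:rates}]
A supremum that exceeds two lower bounds also exceeds every convex combination of them. We use this to add lower bounds and to absorb the subtracted term in Proposition~\ref{prop:lower}.

\textit{Part (a).}
A uniform guess from $\cY$ is correct with probability $1/|\cY|\ge1/K$, independently of the instance. The positive rounds thus supply i.i.d.\ labeled examples. A Chernoff bound and \ref{i:pac} give the upper bound $O(K(d+L)/\eps)$. Theorem~\ref{thm:main} gives $O((Kd\ln K+L)/\eps)$. Use the first when $L\le d\ln K$ and the second otherwise.

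For the lower bound, take all functions from $d$ points to $[K]$, extended by a common label at one more point. This class has $\DS_1=d$ and $A\ge d(K-1)$, so \ref{i:base} gives $\Omega((Kd+L)/\eps)$. Next let $q$ be the largest power of two not exceeding $K$. Then $q\ge\max\{K/2,\sqrt K\}$, and $d\ge3$ gives $\frac12(d-2)\ln q\ge\frac1{12}d\ln K$. Proposition~\ref{prop:lower} with $k=1$ gives
\[
\frac{K\min\{L,d\ln K\}}{576\eps}-\frac{K\ln2}{24\eps}.
\]
The first lower bound absorbs the negative term.

\textit{Part (b).}
Since $R\le b+1$, the cascade in \ref{i:cascade} uses $O(bL/\eps)$ rounds in the stated range. Theorem~\ref{thm:main} uses $O((b^2+L)/\eps)$ rounds. The smaller of these has the required order. For $b\ge31$, the lower bound is \eqref{eq:am} with $n$ the largest multiple of four such that $2n-1\le b$. For $b<31$ the claimed rate is $\Theta(L/\eps)$. It follows from \ref{i:base} applied to two hypotheses that agree at one point and differ at another.

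\textit{Part (c).}
The upper bound follows from Theorem~\ref{thm:main} and \eqref{eq:G}. For the lower bound, let $q$ be the largest power of two not exceeding $1+b/d$, so $2\le q\le K$. Put $k=\lfloor K/q\rfloor$. By Proposition~\ref{prop:lower}, $\cH_{k,q,d}$ satisfies all three constraints. Also $kq\ge K/2$ and $q^3\ge4q\ge2b/d$. The assumption on $d$ gives $(d/2-2)\ln q\ge\ln K\ge\ln k$, and therefore
\[
\frac12\ln\frac{q^{d-2}}k\ge\frac d4\ln q\ge\frac d{12}\ln\frac{2b}d.
\]
The proposition now gives $Kd\ln(2b/d)/(576\eps)-K\ln2/(24\eps)$. Since $A\ge kq-1\ge K/4$, \ref{i:base} gives $\Omega((K+L)/\eps)$, which absorbs the negative term.
\end{proof}

\section{Proofs for the Evasion Dimension}
\begin{lemma}[Witnesses cannot be refuted]\label{lem:witness}
For every $n\le B$ there is $S\in\cX^n$ on which every vector of guesses is evaded by some hypothesis. Hence $B<\Ev_\eta(\cH)$ and $B<\Ev^{\mathrm{pool}}(\cH)$.
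\end{lemma}
\role{This lets the evasion dimension absorb the term $G$ in Theorem~\ref{thm:convert}.}
\begin{proof}
Take a witness of value $B$, and form $S$ from at most $N_i$ copies of its $i$th point. The guesses forbid at most $N_i$ labels at coordinate $i$. Start from any vector of the witness and process the coordinates in turn. The current vector and its $i$-neighbors show at least $N_i+1$ labels at coordinate $i$. Move to one whose label is not forbidden. This changes no other coordinate, so the final vector evades every guess.
\end{proof}

\subsection{The Characterization}\label{app:char}
\begin{proof}[Proof of Theorem~\ref{thm:char}]
\textit{Part (i).}
We may assume that $\Ev_\eta$ is finite. Shuffling an i.i.d.\ sequence preserves its law, so a rule attaining $\Ev_\eta$ is an $(\Ev_\eta,\eta)$-hitting rule. Lemma~\ref{lem:witness} and \eqref{eq:G} give $G\le2B<2\Ev_\eta$. Now apply Theorem~\ref{thm:convert}.

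\textit{Part (ii): turn the learner into a rule.}
By \eqref{eq:G} and \ref{i:base},
\[
G\le2(A+R-1)\le192\,\mB_\cH(1/16,1/4)\le480cf.
\]
Let $u$ be the least integer with $u\ge f$ and $u\ge4\ln2+4G\ln(592c^2)$. Then $u\ge2$ and $u=O(c\ln(2c)f)$. Take a learner for $\eps=1/16$ and $\delta=e^{-u}$ that uses $m\le2cu$ rounds. Put $t=m+u\le3cu$ and $N=\lceil36c^2u\rceil\le37c^2u$.

Define a rule of length $N$ as follows. For the first $m$ instances, simulate the learner and answer all its predictions negatively. For the next $u$ instances, guess according to its output. After that, guess arbitrarily.

Fix $\cD$ and $h\in\cH$. If $h$ evades the first $m$ guesses, the simulation coincides with the true run against $h$. That run has risk above $1/16$ with probability at most $e^{-u}$. An output with risk at most $1/16$ errs on all of the next $u$ instances with probability at most $16^{-u}$. So on i.i.d.\ instances, $h$ evades the first $t$ guesses with probability at most $2e^{-u}$.

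\textit{Pass to a random order and to all hypotheses.}
Fix $S\in\cX^N$, and let $\cD$ be its empirical distribution. Draw $t$ independent uniform indices from $[N]$. Since $t\le N/2$, they are distinct with probability
\[
\prod_{i<t}(1-i/N)\ge e^{-t^2/N}\ge e^{-u/4}.
\]
Given that they are distinct, they are distributed as the first $t$ entries of a uniform permutation. A fixed $h$ therefore evades the rule on the shuffled sequence with probability at most $2e^{-3u/4}$.

Evasion depends only on $h|_S$. By Lemma~\ref{lem:growth} with $z=u/(4N)$, there are at most $(592c^2)^Ge^{u/4}$ such restrictions. The probability that some hypothesis evades is thus at most
\[
2(592c^2)^Ge^{-u/2}\le e^{-u/4}\le e^{-N/(148c^2)}.
\]
Hence $\Ev_\eta\le N=O(c^3\ln(2c)f)$.

For the final equivalence, (i) gives one direction. For the other, a uniform bound with constant $C$ satisfies the hypothesis of (ii) with $c=\max\{1,16C\}$.
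\end{proof}

\subsection{The Lookahead Separation}\label{app:pool}
\role{This supports the sequential form of the definition. No other result depends on it.}
\begin{proof}[Proof of Proposition~\ref{prop:pool}]
\textit{Choose a hypergraph.}
Put $N=k^{s+4}$, $p=k^{1-s}$ and $\alpha=\lceil k\ln k\rceil$. Include each $s$-subset of $[N]$ as an edge independently with probability $p$. The expected number of $\alpha$-sets containing no edge is at most
\[
N^\alpha e^{-p(\alpha/s)^s}\le\exp\left(\alpha\left[(s+4)\ln k-s^{-s}(\ln k)^{s-1}\right]\right),
\]
which tends to zero as $k\to\infty$. By a Chernoff bound, some $(s-1)$-set lies in more than $2pN=2k^5$ edges with probability at most $N^{s-1}e^{-k^5/3}$, which also tends to zero. For large $k$, fix a hypergraph with neither defect.

On $\cX=[N]$, let $\cH$ consist of the functions $h_{g,I}(x)=(g,\ind{x\in I})$, where $g\in[k]$ and $I$ contains no edge. This class has $R=2k$.

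\textit{Refute with lookahead.}
Any $\alpha$ positions of a sequence contain either a repeated point or an edge. From $\alpha+sk$ positions we can therefore extract $k$ disjoint sets of positions, each a repeated pair or an edge. Assign one set to each group $g$. On a pair, guess $(g,0)$ and $(g,1)$. On an edge, guess $(g,0)$ throughout, so that evasion would force $I$ to contain the edge. No hypothesis evades these guesses. With Lemma~\ref{lem:witness}, this proves the first claim.

\textit{Sequential rules fail.}
By Lemma~\ref{lem:witness}, $\Ev_\eta>B\ge2k-1$. Consider a rule of length $n$, where $2k\le n\le\frac12k^{2-3/s}$, and give it uniform i.i.d.\ instances. Say that an instance is assigned to the group named in its guess. Call a group \emph{light} while at most $n/k$ instances have been assigned to it.

Call a round \emph{bad} if its instance has appeared before, or if it forms an edge with $s-1$ earlier instances assigned to one light group. Given the past, a round is bad with probability at most $n/N+2pk(n/k)^{s-1}$. Some round is therefore bad with probability at most
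\[
n^2/N+2n^sk^{3-2s}\le k^{-s}+2^{1-s}\le1/2.
\]
Some group $g$ is light at the end, and hence throughout. If no round is bad, its instances are distinct and contain no edge. Let $I$ be the set of instances on which the guess was $(g,0)$. Then $h_{g,I}\in\cH$ evades the rule.

Evasion thus has probability at least $1/2>e^{-\eta n}$, because $\eta n\ge2$. An i.i.d.\ sequence is a mixture of shuffled fixed sequences, so some $S\in\cX^n$ violates the defining condition of $\Ev_\eta$. Hence $\Ev_\eta>\frac12k^{2-3/s}$.
\end{proof}

\end{document}
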